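# Limits of step-size globalization for Newton's method on the logit mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagchi and Boyles (2026) apply Newton's method to the fixed-point equation of logit stochastic user equilibrium (SUE), and ask whether partial steps can make it globally convergent. We answer this question for exact Newton directions and smooth, separable, non-decreasing link costs.

If path flows must stay non-negative, the answer depends on a combinatorial property of the path sets, which we call being *tree-like*. On tree-like path systems the full Newton step is always feasible, and backtracking converges from every feasible start. Every other path system has convex costs and an open set of starts from which no sequence of non-negative step-sizes converges while remaining feasible. Two binary route choices in series are enough for this failure.

If negative flows are allowed and costs are affine, partial steps reach the quadratic phase within $4\rho_0$ iterations, where $\rho_0$ is a dimensionless initial residual. This bound is optimal up to a logarithm. We construct networks on which every sequence of step-sizes in $[0,1]$ needs $\Omega(\rho_0/\log\rho_0)$ iterations to reduce the residual by $0.1\%$, while successive averaging removes a quarter of it in each iteration. These networks have demands exponential in $\rho_0$. Demands linear in $\rho_0$ suffice for step-size rules that keep the residual below a constant multiple of its initial value.

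## 1. Introduction

A locally convergent method for traffic assignment is usually made reliable in one of two ways. It can be paired with a slower method that converges from any start, or its own steps can be shortened until they make progress. Bagchi and Boyles (2026) take the first approach for logit SUE. They use the spectrum of the Jacobian of the logit mapping to derive a Newton step that conserves demand, needs no projection near equilibrium, and converges quadratically there. Far from equilibrium, their algorithm takes averaging steps. They leave open whether the second approach could work. In this paper, we determine when it works and how many iterations it can require.

Every multiple of their Newton step conserves demand, so the only feasibility issue is non-negativity. Our first result characterizes the path systems on which this issue can be overcome. Two links *cross* if the paths of some origin-destination (OD) pair use them in all four possible combinations. A path system is *tree-like* if no links cross and OD pairs that can both choose whether to use some link face identical choices. On such systems, a maximum principle shows that the full Newton step is feasible at any distance from equilibrium. On all other systems, suitable costs make the Newton direction point out of the feasible set, and every feasible sequence that starts nearby is trapped. The Braess network, which Bagchi and Boyles use as their worked example, is tree-like. A network with two consecutive binary choices is not, and there the method can be trapped at the free-flow loading with affine costs.

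We next allow negative intermediate flows. For affine costs, a simple step-size rule then converges on every network, and its initial phase is at most linear in a scaled residual $\rho_0$. Our second main result is that no step-sizes in $[0,1]$ improve this worst-case bound by more than a logarithmic factor, even if they are chosen with full knowledge of the network. The same instances are easy for the method of successive averages (MSA) with step-size $1/2$. The size of the demands in these instances depends on how far the step-size rule lets the residual grow, and is exponential if there is no limit.

Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 proves the characterization. Section 5 proves the two iteration bounds, and Section 6 concludes.

## 2. Literature review

Fisk (1980) showed that logit SUE minimizes a strictly convex function, and Powell and Sheffi (1982) proved convergence of MSA with diminishing step-sizes. Faster methods include gradient projection (Bekhor and Toledo, 2005), Barzilai-Borwein step-sizes (Du et al., 2021), and accelerated gradient methods on the dual (Oyama et al., 2020). Newton's method has been applied to the fixed-point equation in path flows by Bagchi and Boyles (2026) and in link flows by Li et al. (2026). Both algorithms begin with averaging steps and return to them when a Newton step is rejected. Our results are consistent with these algorithms, and show why the averaging steps cannot simply be replaced by a line search.

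Wächter and Biegler (2000) showed that interior point methods that shorten steps to keep variables positive can stall away from any solution. The trapping mechanism in Section 4 is of this kind. What is new is the characterization of the path systems on which it occurs. Our non-crossing condition is the compatibility condition under which splits of a set form a tree (Buneman, 1971). Our maximum principle is related to the sign pattern of inverses of ultrametric matrices (Martínez et al., 1994), although we prove it directly. Milchtaich (2006) gives topological characterizations in a similar spirit for the efficiency of equilibria.

Polyak and Tremba (2017) analyze Newton step-sizes inversely proportional to the residual. They bound the number of shortened steps in terms of the initial residual, a Lipschitz constant of the Jacobian, and a bound on its inverse. Our upper bound combines their argument with the generalized self-concordance of logistic functions (Bach, 2010), and mainly serves as the benchmark for the lower bound. For that function class, global rates are known for trust-region and regularized Newton methods (Karimireddy et al., 2018; Doikov, 2023). Karimireddy et al. also give an example in which exact line search along the Newton direction is inferior to a trust-region step. We know of no earlier lower bound for SUE that holds for all step-size sequences on a single instance and nearly matches an upper bound.

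## 3. Background

We mostly follow the notation of Bagchi and Boyles (2026). Each OD pair $r$ has demand $d_r>0$ and a fixed finite set $\mathbb P_r$ of acyclic paths. These sets form the *path system*, whose link-path incidence matrix is $\mathbf D$. A path flow vector $\mathbf h$ is *balanced* if it sums to $d_r$ over each $\mathbb P_r$, and *feasible* if it is also non-negative.

The link flows are $\mathbf a=\mathbf{Dh}$. Each link cost $\tau_l(a_l)$ is non-negative, non-decreasing, and twice continuously differentiable on $[0,\infty)$. We call such costs *admissible*. The cost $c_i$ of path $i$ is the sum of its link costs. For a dispersion parameter $\theta>0$ and $i\in\mathbb P_r$, define

$$
p_i=\frac{e^{-\theta c_i}}{\sum_{j\in\mathbb P_r}e^{-\theta c_j}},\qquad \mathcal L(\mathbf h)_i=d_rp_i,\qquad \mathcal F(\mathbf h)=\mathcal L(\mathbf h)-\mathbf h .
$$

The SUE $\hat{\mathbf h}$ is the unique feasible zero of the residual $\mathcal F$, and it is strictly positive. The *free-flow loading* is the logit loading at the costs $\tau_l(0)$. MSA with step-size $s$ replaces $\mathbf h$ by $\mathbf h+s\mathcal F(\mathbf h)$.

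With demands held fixed, the Jacobian of $\mathcal L$ is $-\mathbf{SJ}$. Here $\mathbf J=\mathbf D^T\operatorname{diag}(\tau_l'(a_l))\mathbf D$, and $\mathbf S$ is block-diagonal with blocks $\theta d_r(\operatorname{diag}(\mathbf p_r)-\mathbf p_r\mathbf p_r^T)$. Both matrices are positive semi-definite. The Newton step $\boldsymbol\delta=\boldsymbol\delta(\mathbf h)$ solves

$$
(\mathbf I+\mathbf{SJ})\,\boldsymbol\delta=\mathcal F(\mathbf h). \tag{1}
$$

This system has a unique solution, which sums to zero over each OD pair (Bagchi and Boyles, 2026, Theorem 5). A *damped Newton sequence* is any sequence

$$
\mathbf h^{k+1}=\mathbf h^k+s_k\,\boldsymbol\delta(\mathbf h^k),\qquad s_k\ge 0 .
$$

It is feasible if all its iterates are. Throughout, (1) is solved exactly.

We will use two other forms of (1). Let $\boldsymbol\Delta=\mathbf D\boldsymbol\delta$ and $\lambda_l=\theta\tau_l'(a_l)\Delta_l$. Let $\pi_{rl}=\sum_{i\in\mathbb P_r}p_iD_{li}$ be the probability that OD pair $r$ uses link $l$. For $i\in\mathbb P_r$, row $i$ of (1) reads

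$$
h_i+\delta_i=\mathcal L(\mathbf h)_i\,v_i,\qquad v_i=1-\sum_l\lambda_l\,(D_{li}-\pi_{rl}). \tag{2}
$$

Multiplying (1) by $\mathbf D$ gives Newton's equation for the link flows,

$$
\boldsymbol\Delta+\mathbf V\boldsymbol\lambda=\mathbf D\mathcal F(\mathbf h),\qquad \mathbf V=\mathbf{DSD}^T/\theta . \tag{3}
$$

The matrix $\mathbf V$ is the demand-weighted sum, over OD pairs, of the covariance matrices of the link-use indicators.

## 4. Feasibility analysis of the Newton step

We first define tree-like path systems and show that their Newton steps are always feasible. We then show that on every other path system the step can point out of the feasible set, and that this traps the iteration. Theorem 1 combines these facts. Appendix A works through the trap on a four-link network.

A link is *optional* for an OD pair if some but not all of its paths use the link. The *reduced form* of a path is the set of its links that are optional for its OD pair. Distinct paths of an OD pair have distinct reduced forms.

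Two OD pairs are *twins* if they have the same collection of reduced forms. Twins have the same optional links, and they give corresponding paths the same probability under any link costs.

**Definition 1.** Links $l$ and $l'$ *cross* if, for some OD pair $r$, the pair $(D_{li},D_{l'i})$ takes all four values in $\{0,1\}^2$ as $i$ ranges over $\mathbb P_r$. A path system is *tree-like* if no two links cross and any two OD pairs with a common optional link are twins.

For example, a single OD pair is tree-like if its paths are link-disjoint, or if it has at most three paths.

### 4.1 A maximum principle

**Lemma 1.** *On a tree-like path system with admissible costs, $\mathbf h+\boldsymbol\delta(\mathbf h)$ is feasible for every feasible $\mathbf h$.*

*Proof.* Fix an equivalence class of twins, and let $\mathbb Q$ be the set of all its paths. Write $\delta(\mathbb B)=\sum_{j\in\mathbb B}\delta_j$, so that $\delta(\mathbb Q)=0$. Let $i$ minimize $v_j$ over $j\in\mathbb Q$. By (2), it suffices to show that $v_i\ge0$.

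Only links optional for the class contribute to $v_j$, and for these links $\pi_{rl}$ is the same throughout the class. Such a link is not optional for any OD pair outside the class. Each outside pair therefore contributes zero to $\Delta_l$, and $\Delta_l=\sum_{j\in\mathbb Q}D_{lj}\delta_j$.

For each optional link with $\tau_l'(a_l)>0$, define

$$
\mathbb B_l=\{j\in\mathbb Q: D_{lj}\ne D_{li}\}.
$$

Then $\Delta_l=\delta(\mathbb B_l)$ if $D_{li}=0$, and $\Delta_l=-\delta(\mathbb B_l)$ if $D_{li}=1$. In both cases, $(D_{lj}-D_{li})\Delta_l=\delta(\mathbb B_l)$ for $j\in\mathbb B_l$. Hence

$$
v_j=v_i-\theta\sum_{l:\,j\in\mathbb B_l}\tau_l'(a_l)\,\delta(\mathbb B_l)\qquad\text{for all } j\in\mathbb Q. \tag{4}
$$

Any two sets of this family are nested or disjoint. Otherwise, since $i$ lies in neither, all four patterns of use would occur in $\mathbb Q$. They would then occur in each of the twins, and the two links would cross.

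Suppose that $v_i<0$. Every path $j$ that lies in no $\mathbb B_l$, including $i$, has $v_j=v_i$, and so $\delta_j=\mathcal L_jv_j-h_j<0$. The maximal sets of the family partition the remaining paths. Because $\delta(\mathbb Q)=0$, one of these maximal sets has a positive sum.

Call a set of the family *positive* if it, and every set of the family containing it, has a positive sum. We have just found one, so let $\mathbb B$ be a minimal positive set. Its maximal proper subsets in the family are disjoint, and by minimality their sums are non-positive. They therefore do not cover $\mathbb B$. Choose $j\in\mathbb B$ outside all of them.

Every set of the family that contains $j$ also contains $\mathbb B$, and so has a positive sum. Equation (4) gives $v_j<v_i$, contradicting the choice of $i$. ∎

### 4.2 Outward Newton steps

For the converse, we make one or two links very sensitive to flow. The Newton step then holds their flows almost fixed, which forces it to assign negative flow to some path.

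**Lemma 2.** *Suppose the path system is not tree-like. For any positive demands and any $\theta>0$, there are convex admissible costs, a feasible $\bar{\mathbf h}$, and a path $i$ such that $\bar h_i=0$ and $\delta_i(\bar{\mathbf h})<0$.*

*Proof.* We will choose $\bar{\mathbf h}$, a set $\mathbb E$ of one or two links, and numbers $\gamma_l\ge0$ that are positive on $\mathbb E$. With $\bar{\mathbf a}=\mathbf D\bar{\mathbf h}$ and $b>0$, set

$$
\tau_l(a)=\gamma_l\exp\big(b(a-\bar a_l)/\gamma_l\big)\quad(l\in\mathbb E),\qquad \tau_l(a)=\gamma_l\quad(l\notin\mathbb E).
$$

At $\bar{\mathbf h}$ the link costs equal $\gamma_l$, so $\mathcal F$, $\pi$, and $\mathbf V$ do not depend on $b$. The links in $\mathbb E$ have slope $b$, and $\lambda_l=0$ for the others. If the principal submatrix $\mathbf V_{\mathbb E}$ is invertible, (3) gives

$$
\boldsymbol\lambda_{\mathbb E}=\Big(\tfrac1{\theta b}\mathbf I+\mathbf V_{\mathbb E}\Big)^{-1}(\mathbf D\mathcal F)_{\mathbb E}\ \longrightarrow\ \mathbf V_{\mathbb E}^{-1}(\mathbf D\mathcal F)_{\mathbb E}\qquad\text{as } b\to\infty. \tag{5}
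$$

By (2), it suffices to find a path with $\bar h_i=0$ for which the limit of $v_i$ is negative.

*Case 1: Links $l$ and $l'$ cross in OD pair $r$.* Take $\mathbb E=\{l,l'\}$ and $\gamma_l=\gamma_{l'}=-(\ln\omega)/\theta$ for a small $\omega>0$. Set all other costs to zero.

Let $n_j=D_{lj}+D_{l'j}$. Within each OD pair, the loading $q_j(\omega)$ is proportional to $\omega^{n_j}$. It is a rational function of $\omega$ that extends smoothly to $\omega=0$, and we take $\bar{\mathbf h}=\mathbf q(0)$. Differentiation gives $\omega\mathbf q'(\omega)=\mathbf{Sn}/\theta$. Therefore

$$
\mathcal F(\bar{\mathbf h})=\mathbf q(\omega)-\mathbf q(0)=\mathbf{Sn}/\theta+O(\omega^2),\qquad (\mathbf D\mathcal F)_{\mathbb E}=\mathbf V_{\mathbb E}\,(1,1)^T+O(\omega^2).
$$

In OD pair $r$, the pattern $(0,0)$ has probability $1-O(\omega)$, and the patterns $(1,0)$ and $(0,1)$ each have probability $\Theta(\omega)$. Thus $\mathbf V_{\mathbb E}\succeq c\,\omega\mathbf I$ for some $c>0$, and the limit in (5) is $(1,1)^T+O(\omega)$. Also, $\pi_{rl}$ and $\pi_{rl'}$ are $O(\omega)$.

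A path $i\in\mathbb P_r$ that uses both links has $\bar h_i=0$, and the limit of $v_i$ is $-1+O(\omega)$. This is negative for small $\omega$.

*Case 2: No links cross, but a link $l$ is optional for OD pairs $r$ and $r'$ that are not twins.* We first find positive costs $\gamma$ for which $\pi_{rl}\ne\pi_{r'l}$.

Let $w_e=e^{-\theta\gamma_e}$ for each link $e$. Let $Z_r$ be the polynomial obtained by summing $\prod_e w_e$ over the reduced forms of the paths of $r$. Write $Z_r=w_lZ_r^1+Z_r^0$, where $Z_r^1$ and $Z_r^0$ are non-zero and do not involve $w_l$. Then $\pi_{rl}=w_lZ_r^1/Z_r$.

The polynomials $Z_r^1$ and $Z_r^0$ are coprime. To see this, suppose $Z_r=GH$, where $G$ is non-constant and does not involve $w_l$. Since $Z_r$ has degree at most one in each variable, $G$ and $H$ have disjoint sets of variables. The monomials of $Z_r$ are then exactly the products of a monomial of $G$ and a monomial of $H$. No variable divides $Z_r$, so each factor has monomials with and without each of its variables. Any link appearing in $G$ would therefore cross $l$, which is excluded.

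The same holds for $r'$. If $\pi_{rl}=\pi_{r'l}$ for all positive $\gamma$, then $Z_r^1Z_{r'}^0=Z_{r'}^1Z_r^0$ as polynomials. By unique factorization, $Z_r$ is then a constant multiple of $Z_{r'}$, which makes $r$ and $r'$ twins. We can thus fix positive $\gamma$ with $\pi_{rl}\neq\pi_{r'l}$.

Take $\mathbb E=\{l\}$, and let $\mathbb O$ be the set of OD pairs for which $l$ is optional. Choose $\bar{\mathbf h}$ so that no pair in $\mathbb O$ uses $l$, and let $\pi_{\min}=\min_{o\in\mathbb O}\pi_{ol}$. Since these probabilities are not all equal,

$$
0<V_{ll}=\sum_{o\in\mathbb O}d_o\pi_{ol}(1-\pi_{ol})<(1-\pi_{\min})\sum_{o\in\mathbb O}d_o\pi_{ol}=(1-\pi_{\min})(\mathbf D\mathcal F)_l .
$$

Let $i$ be a path through $l$ in a pair that attains $\pi_{\min}$. Then $\bar h_i=0$, and the limit of $v_i$ is $1-(1-\pi_{\min})(\mathbf D\mathcal F)_l/V_{ll}<0$. ∎

Near such a point, the small flow on path $i$ limits the sum of all future step-sizes.

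**Lemma 3.** *Let $\bar{\mathbf h}$ be feasible, with $\bar h_i=0$ and $\delta_i(\bar{\mathbf h})<0$. For every $\varepsilon>0$, all feasible damped Newton sequences that start sufficiently close to $\bar{\mathbf h}$ stay within distance $\varepsilon$ of it.*

*Proof.* The map $\boldsymbol\delta$ is continuous. After decreasing $\varepsilon$, we have $\delta_i\le-c<0$ and $\|\boldsymbol\delta\|\le C$ at all feasible points within distance $\varepsilon$ of $\bar{\mathbf h}$. If $\mathbf h^0,\dots,\mathbf h^k$ are such points, then

$$
0\le h_i^{k+1}\le h_i^0-c\,(s_0+\dots+s_k).
$$

It follows that $\|\mathbf h^{k+1}-\bar{\mathbf h}\|\le(1+C/c)\|\mathbf h^0-\bar{\mathbf h}\|$. The claim holds by induction whenever the right-hand side is at most $\varepsilon$. ∎

### 4.3 The characterization

By *backtracking* we mean choosing the largest $s\in\{1,\frac12,\frac14,\dots\}$ for which $\|\mathcal F(\mathbf h+s\boldsymbol\delta)\|\le(1-s/2)\|\mathcal F(\mathbf h)\|$.

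**Theorem 1 (Feasible globalization).** *Fix a path system, positive demands, and $\theta>0$. The following are equivalent.*

1. *The path system is tree-like.*
2. *For all admissible costs, the full Newton step from every feasible flow is feasible.*
3. *For all admissible costs and every strictly positive feasible start, some feasible damped Newton sequence converges to $\hat{\mathbf h}$.*

*If these conditions hold, backtracking converges from every feasible start, eventually with unit steps and quadratically decreasing residuals. If they fail, there are convex admissible costs and a non-empty, relatively open set of positive feasible starts from which every feasible damped Newton sequence stays bounded away from $\hat{\mathbf h}$.*

*Proof.* Lemma 1 shows that condition 1 implies condition 2.

Assume condition 2. On the compact convex feasible set, $\mathcal F$ is twice continuously differentiable and $(\mathbf I+\mathbf{SJ})^{-1}$ is bounded. There is therefore a constant $C>0$ such that

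$$
\|\mathcal F(\mathbf h+s\boldsymbol\delta)\|\le(1-s)\|\mathcal F(\mathbf h)\|+Cs^2\|\mathcal F(\mathbf h)\|^2\qquad\text{for } 0\le s\le1.
$$

The backtracking test is passed whenever $2Cs\|\mathcal F(\mathbf h)\|\le1$. The step-sizes are thus bounded away from zero, and the residual tends to zero. Eventually $s_k=1$ and $\|\mathcal F(\mathbf h^{k+1})\|\le C\|\mathcal F(\mathbf h^k)\|^2$. Every limit point is a feasible zero of $\mathcal F$, so $\mathbf h^k\to\hat{\mathbf h}$. This proves condition 3.

Finally, suppose condition 1 fails, and take the costs and the point $\bar{\mathbf h}$ from Lemma 2. Since $\hat{\mathbf h}$ is strictly positive, $\bar{\mathbf h}\ne\hat{\mathbf h}$. Lemma 3 with $\varepsilon=\|\bar{\mathbf h}-\hat{\mathbf h}\|/2$ gives the last assertion, and condition 3 fails. ∎

Theorem 1 places no restriction on how the step-sizes are selected. Its negative part applies, in particular, to any line search on Fisk's objective, which is defined only for non-negative flows.

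## 5. Convergence analysis when negative flows are allowed

We now assume that link costs are affine, and extend them to negative flows by the same formulas. The matrices $\mathbf S$ and $\mathbf J$ remain positive semi-definite, so (1) defines a demand-conserving step at every balanced $\mathbf h$. Let $\sigma=\max_iJ_{ii}$ be the largest sum of link slopes on a path, and assume $\sigma>0$. Define the dimensionless residual

$$
\rho(\mathbf h)=\theta\sigma\|\mathcal F(\mathbf h)\|_1,\qquad \rho_k=\rho(\mathbf h^k).
$$

Section 5.1 gives an upper bound linear in $\rho_0$. Section 5.2 constructs the hard networks, and Section 5.3 proves the lower bound.

### 5.1 An upper bound

**Theorem 2 (Global convergence with affine costs).** *For affine admissible costs and any balanced start, let $s_k=\min\{1,1/(2\rho_k)\}$.*

1. *If $\rho_k>1/2$, then $\rho_{k+1}\le\rho_k-1/4$.*
2. *If $\rho_k\le1/2$, then $\rho_{k+1}\le\rho_k^2$ and $\mathbf h^{k+1}$ is feasible.*

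*Hence, for $0<\varepsilon\le1/4$, at most $4\rho_0+\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations are needed to reach $\rho\le\varepsilon$.*

*Proof.* Let $\mathbf g=\mathbf J\boldsymbol\delta$, and write $\|\mathbf x\|_J^2=\mathbf x^T\mathbf{Jx}$. Multiplying (1) by $\mathbf g^T$ gives

$$
\|\boldsymbol\delta\|_J^2+\mathbf g^T\mathbf{Sg}\le\|\boldsymbol\delta\|_J\|\mathcal F\|_J .
$$

Thus $\|\boldsymbol\delta\|_J\le\|\mathcal F\|_J$ and $\mathbf g^T\mathbf{Sg}\le\|\mathcal F\|_J^2/4$. Since $\|\mathcal F\|_J\le\sqrt\sigma\,\|\mathcal F\|_1$ and $|g_i|\le\sqrt\sigma\,\|\boldsymbol\delta\|_J$, we obtain

$$
\theta|g_i|\le\rho,\qquad \mathbf g^T\mathbf{Sg}\le\sigma\|\mathcal F\|_1^2/4. \tag{6}
$$

Let $\mathbf q(t)=\mathcal L(\mathbf h+t\boldsymbol\delta)$. Denote the mean and variance of $\mathbf g$ under the corresponding probabilities of OD pair $r$ by $\bar g_r(t)$ and $\operatorname{Var}_r(t)$. For $i\in\mathbb P_r$,

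$$
q_i''(t)=\theta^2q_i(t)\big[(g_i-\bar g_r(t))^2-\operatorname{Var}_r(t)\big].
$$

If $0\le t\rho\le1/2$, then (6) shows that each probability is at most $e$ times its value at $t=0$. Hence $\operatorname{Var}_r(t)\le e\operatorname{Var}_r(0)$, and

$$
\|\mathbf q''(t)\|_1\le2e\theta^2\sum_rd_r\operatorname{Var}_r(0)=2e\theta\,\mathbf g^T\mathbf{Sg}.
$$

Taylor's theorem and (6) now give

$$
\rho(\mathbf h+s\boldsymbol\delta)\le(1-s)\rho+\tfrac e4s^2\rho^2\le(1-s)\rho+s^2\rho^2
$$

for $s\le\min\{1,1/(2\rho)\}$. Both recursions follow. When $\rho\le1/2$, Equation (2) has $v_i=1-\theta(g_i-\bar g_r(0))\ge1-2\rho\ge0$, so the full step is feasible. ∎

For affine costs, the inequality $\rho\le1/2$ is therefore a computable test for switching permanently to full Newton steps. It does not involve the smallest equilibrium path flow, on which the feasibility argument of Bagchi and Boyles depends.

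### 5.2 A network that is hard for all partial steps

The network has a trunk road that is overloaded by the free-flow loading. As the trunk empties, it becomes attractive to $N$ small *local* OD pairs, one after another. Each local pair also uses its own side link. The linearized logit model ignores the fact that local demand is small, so a long Newton step puts a large flow on the next side link.

A large *guard* OD pair reacts exponentially to this excess. Newton's method is well known to move only a bounded distance per step on an exponential, so the excess is slow to remove. Some of the guard's detours use the trunk, and they hold the trunk flow nearly fixed in the meantime.

Let $N$ be an integer larger than a suitable absolute constant, and set

$$
\theta=1,\qquad R=10^4N,\qquad \mu=1/50,\qquad M\ge2R,\qquad W=M+\ln M+6 .
$$

The *trunk* consists of $R$ consecutive links, each with cost $a/R$. There are $N$ *side links*, each with cost $a$. Every OD pair has its own origin and destination, and its paths are completed by private connectors of constant cost. The path sets are exactly those in Table 1, where $j=1,\dots,N$. In particular, $\sigma=2$.

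| OD pair | Demand | Flow-dependent links on the path | Total constant cost |
|---|---|---|---|
| Through | $2(R-\mu N)$ | whole trunk | $0$ |
| | | none | $0$ |
| Local $j$ | $\mu$ | whole trunk and side link $j$ | $0$ |
| | | none | $M+R-j$ |
| Guard $j$ | $M$ | side link $j$ | $0$ |
| | | none | $W$ |
| | | one trunk link (one path for each of the $R$ links) | $W+\ln R$ |

*Table 1: OD pairs and paths of the hard network.*

The problem is unchanged when the trunk links are permuted together with the guard paths through them. The free-flow loading has this symmetry, and both MSA and Newton steps preserve it. All trunk links therefore carry a common flow $x$. Write $u=R-x$, and let $M+y_j$ be the flow on side link $j$.

Let $\psi(t)=1/(1+e^{-t})$. The logit loading at the state $(x,\mathbf y)$ is described by

$$
T=2(R-\mu N)\psi(-x),\qquad p_j=\psi(u-j-y_j),\qquad \alpha=\psi(-x/R),
$$

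$$
G_j=\frac{MO_j}{1+O_j},\qquad O_j=\frac{e^{y_j-6}(1+e^{-x/R})}{M}.
$$

Here $T$ is the through flow loaded on the trunk, and $p_j$ now denotes the share of local pair $j$ on the trunk. The flow of guard $j$ that leaves its side link is $G_j$, and a fraction $\alpha$ of it uses trunk links. The residuals on a trunk link and on side link $j$ are

$$
f_0=T+\sum_j\Big(\mu p_j+\frac{\alpha G_j}{R}\Big)-x,\qquad f_j=\mu p_j-G_j-y_j. \tag{7}
$$

Define

$$
m_0=-\frac{dT}{dx}\in[0,T],\qquad m_j=\mu p_j(1-p_j)\le\frac\mu4,\qquad \Gamma_j=G_j\Big(1-\frac{G_j}M\Big).
$$

We have $\partial G_j/\partial y_j=\Gamma_j$, $\partial G_j/\partial x=-\alpha\Gamma_j/R$, and $d\alpha/dx=-\alpha(1-\alpha)/R$. The negative Jacobian of (7) is therefore the symmetric matrix with quadratic form

$$
Q(\xi,\boldsymbol\eta)=\Big(1+m_0+\frac{\alpha(1-\alpha)}{R^2}\sum_jG_j\Big)\xi^2+\sum_j\Big[\eta_j^2+m_j(\xi+\eta_j)^2+\Gamma_j\Big(\eta_j-\frac{\alpha\xi}R\Big)^2\Big].
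$$

By (3), the Newton step changes $(x,\mathbf y)$ by the Newton step for (7). To eliminate the side links, put

$$
\nu_j=1+m_j+\Gamma_j,\qquad \beta_j=\frac{m_j-\alpha\Gamma_j/R}{\nu_j}\in\Big[-\frac1R,\ m_j\Big],\qquad A=\min_{\boldsymbol\eta}Q(1,\boldsymbol\eta).
$$

A step of size $s\in[0,1]$ then leads to

$$
x^+=x-\ell,\qquad y_j^+=y_j+\frac{sf_j}{\nu_j}+\beta_j\ell,\qquad\text{where}\quad \ell=s\xi,\quad \xi=\frac{\sum_j\beta_jf_j-f_0}{A}. \tag{8}
$$

For $0\le x\le R+1$ we have $1/4\le\alpha\le1/2$, and so

$$
A\ge1+\frac{3}{16R^2}\sum_jG_j+\sum_j\frac{m_j}{1+m_j}. \tag{9}
$$

For $x\ge0$ we always have $G_j\le2e^{y_j-6}$. We call guard $j$ *saturated* if $G_j>M/2$, or equivalently $O_j>1$. An unsaturated guard satisfies

$$
G_j\ge\tfrac12e^{y_j-6},\qquad \tfrac12G_j\le\Gamma_j\le G_j. \tag{10}
$$

At the free-flow loading $\mathbf h^0$, the through pair splits equally. Every other pair puts at most $e^{-M}$ units of flow outside its first path. Hence $|u^0|\le1$ and $0\le y_j^0\le\mu$. The through pair contributes at most $2R$ to $\|\mathcal F(\mathbf h^0)\|_1$, each local pair at most $2\mu$, and each guard at most $2(G_j+e^{-M})$. Therefore

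$$
\|\mathcal F(\mathbf h^0)\|_1\le2R+N. \tag{11}
$$

### 5.3 The lower bound

We use three lemmas. Lemma 4 shows that MSA is fast on this network. Lemma 5 shows that Newton steps cannot build up excess on a side link before its local pair is reached. Lemma 6 shows that a long step creates an excess that takes many steps to remove.

**Lemma 4.** *MSA with step-size $1/2$, started at the free-flow loading, satisfies $\|\mathcal F(\mathbf h^{k+1})\|_1\le\frac34\|\mathcal F(\mathbf h^k)\|_1$ for all $k$.*

*Proof.* Consider the convex set of symmetric feasible flows with $x\ge N/100$ and $|y_j|\le1$ for all $j$. It contains $\mathbf h^0$, and on it $G_j\le2e^{-5}$.

MSA stays in this set. The target value $\mu p_j-G_j$ of $y_j$ lies in $[-1,1]$. If $x\ge N/50$, the next trunk flow is at least $x/2$. Otherwise every $p_j\ge1/2$, and the target trunk flow is at least $N/100$.

Consider a symmetric, demand-conserving perturbation of unit $\ell_1$ norm. It changes $x$ by at most one, and changes $\mathbf y$ by a vector $\boldsymbol\eta$ with $\|\boldsymbol\eta\|_1\le1$. The derivative of $\mathcal L$ in this direction has $\ell_1$ norm at most

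$$
2m_0+2\sum_jm_j(1+|\eta_j|)+2\sum_jG_j\big(|\eta_j|+1/R\big).
$$

Here $m_0\le2Re^{-N/100}$ and $\sum_jm_j\le\mu\sum_je^{1-|u-j|}\le0.18$. The expression is thus at most $2m_0+0.36+0.01+0.03\le1/2$.

Finally, $\mathcal F(\mathbf h^{k+1})=\frac12\mathcal F(\mathbf h^k)+\mathcal L(\mathbf h^{k+1})-\mathcal L(\mathbf h^k)$ and $\mathbf h^{k+1}-\mathbf h^k=\frac12\mathcal F(\mathbf h^k)$. This gives the factor $\frac12+\frac14$. ∎

Let $\varphi(t)=\mu+\frac12\ln(1+e^t)$. This function is convex, with $\varphi'=\psi/2$ and $\mu\le\varphi(t)\le1+\frac12\max\{t,0\}$. We call a state *regular* if $N\le x\le R+1$, no guard is saturated, and

$$
-1\le y_j\le\varphi(u-j)\qquad\text{for all } j. \tag{12}
$$

**Lemma 5.** *A Newton step of size $s\in[0,1]$ from a regular state has $0\le\ell\le(x+N)/A$, and the new state satisfies (12).*

*Proof.* By (7) and (8), $A\xi=x-T-\sum_j\chi_j$, where

$$
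\chi_j=\mu p_j(1-\beta_j)+\beta_jy_j+\frac{G_j}{\nu_j}\Big(m_j+\frac{\alpha(1+m_j)}R\Big).
$$

The first term lies in $[0,2\mu]$. The third lies in $[0,\mu]$, because $G_j/\nu_j\le2$ by (10). The second is at least $-1$, because $-1\le y_j\le1+R/2$, and it is at most $\mu/2$ when $y_j\le2$.

When $y_j>2$, (12) gives $u-j-y_j\ge y_j-2$. Then $m_j\le\mu e^{2-y_j}$, and so $\beta_jy_j\le2\mu$. In all cases $-1\le\chi_j\le1/10$. Since $0\le T\le1$ and $x\ge N$, we obtain

$$
0<\xi\le(x+N)/A\le2R .
$$

This proves the bounds on $\ell$.

Put $t=s/\nu_j\in[0,1]$, and rewrite (8) as

$$
y_j^+=(1-t)y_j+t\big[\mu p_j-G_j+(m_j-\alpha\Gamma_j/R)\,\xi\big].
$$

Since $y_j\ge-1$, we have $m_j\le\mu e\,\psi(u-j)\le\varphi'(u-j)$. Convexity then gives the upper bound in (12):

$$
y_j^+\le(1-t)y_j+t\mu+m_j\ell\le\varphi(u-j)+\varphi'(u-j)\,\ell\le\varphi(u+\ell-j).
$$

For the lower bound, $\alpha\xi/R\le1$ gives $y_j^+\ge(1-t)y_j-2tG_j$. If $y_j\le4$, then $2G_j\le4e^{-2}<1$, and so $y_j^+\ge-1$. If $y_j>4$, we use $tG_j\le2\Gamma_j/\nu_j\le2(1-t)$ to get $y_j^+\ge(1-t)(y_j-4)\ge0$. ∎

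Write $Y=\max_jy_j$ and $Y_*=4\ln N$.

**Lemma 6.** *Consider a Newton step of size $s\in[0,1]$ from a regular state.*

1. *If $u\le N$, then $\ell\le2000(Y^++1)$ and $x^+\ge3N$.*
2. *If $Y\ge Y_*$, then $\ell\le1$ and $Y^+\ge Y-3$.*

*Proof.* For part 1, let $j=\max\{1,\lceil u\rceil\}$. Since $u\ge-1$, we have $-2\le u-j\le0$, and (12) gives $|y_j|\le1$. Thus $m_j\ge\mu\psi'(3)\ge9\times10^{-4}$ and $\Gamma_j\le G_j\le2e^{-5}$. It follows that $\beta_j\ge1/2000$ and, by (9), that $A\ge1+1/2000$.

In (8), the quantity $y_j+sf_j/\nu_j$ is a convex combination of $y_j$ and $\mu p_j-G_j$, so it is at least $-1$. Hence $Y^+\ge-1+\ell/2000$. By Lemma 5 and $x\ge R-N$,

$$
x^+\ge x-\frac{2000}{2001}(x+N)=\frac{x-2000N}{2001}\ge3N .
$$

For part 2, choose $j$ with $y_j=Y$. By (10), $G_j\ge\frac12e^{Y-6}\ge\frac12e^{-6}N^4$. For large $N$, (9) gives $A\ge2R$, and so $\ell\le1$. By (8) and (10),

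$$
y_j^+\ge Y-\frac{G_j+Y}{\Gamma_j}-\frac1R\ge Y-2-4Ye^{6-Y}-\frac1R\ge Y-3. \qquad ∎
$$

These estimates combine through a potential that credits progress on the trunk and charges for excess on the side links.

**Theorem 3 (Lower bound for partial Newton steps).** *Let $N$ be sufficiently large, let $R=10^4N$ and $M\ge2R$, and put $k_*=\lfloor N/(10^4\ln N)\rfloor$. On the network of Table 1, started at the free-flow loading, the following hold.*

1. *The initial residual satisfies $3R\le\rho_0\le5R$.*
2. *MSA with step-size $1/2$ has $\rho_k\le(3/4)^k\rho_0$ for all $k$.*
3. *Every damped Newton sequence with $s_k\in[0,1]$ satisfies*

$$
\rho_k\ge0.999\,\rho_0\qquad\text{for all } k\le k_*, \tag{13}
$$

   *unless $\|\mathcal F(\mathbf h^k)\|_\infty\ge M/5$ for some $k\le k_*$.*

4. *If $M\ge e^R$, then (13) holds for every damped Newton sequence with $s_k\in[0,1]$.*

*Proof.* Part 2 is Lemma 4. For the other parts, define

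$$
U=u-2000\max\{Y-Y_*,\,0\}.
$$

We claim that, for $k\le k_*$, if no guard is saturated before iteration $k$, then iterate $k$ satisfies (12) and

$$
3N-k\le x\le R+1,\qquad U\le1+2000(Y_*+1)k. \tag{14}
$$

This holds for $k=0$. Suppose it holds at an iterate $k<k_*$ with no saturated guard. That iterate is regular, and (14) gives $U\le N$ for large $N$. By Lemma 5, the next iterate satisfies (12) and $x^+\le x$. There are two cases.

*Case 1: $Y<Y_*$.* Then $u=U\le N$. Part 1 of Lemma 6 gives $x^+\ge3N$ and

$$
U^+-U=\ell-2000\max\{Y^+-Y_*,\,0\}\le2000(Y_*+1).
$$

*Case 2: $Y\ge Y_*$.* Part 2 of Lemma 6 gives $x^+\ge x-1$ and $U^+-U\le6001\le2000(Y_*+1)$.

This proves the claim.

Suppose that a guard $j$ is saturated at some iteration $k\le k_*$, and take the first such iteration. The claim gives $y_j\ge-1$, so $-f_j\ge M/2-2$. Only two paths use side link $j$, so $\|\mathcal F(\mathbf h^k)\|_\infty\ge M/4-1\ge M/5$. The claim also gives $y_j\le1+R/2$, so $O_j\le2e^{R/2-5}/M$. Saturation is therefore impossible when $M\ge e^R$.

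It remains to bound the residual at an iterate $k\le k_*$ up to which no guard has been saturated. The entries of $\mathcal F$ sum to zero, so $\|\mathcal F\|_1$ is at least twice the absolute residual on any link.

If some $G_j\ge R+2$, then $|f_j|\ge R$. Otherwise (10) forces $Y<Y_*$, so $u=U\le N$, and (7) gives $f_0\le N-x\le2N-R$. In both cases,

$$
\|\mathcal F(\mathbf h^k)\|_1\ge2(R-2N)\ge0.999\,(2R+N).
$$

With (11), this proves parts 3 and 4. No guard is saturated at $\mathbf h^0$, so the same two inequalities and $\theta\sigma=2$ prove part 1. ∎

Part 4 shows that the term $4\rho_0$ in Theorem 2 cannot be replaced by $o(\rho_0/\log\rho_0)$ under any rule for partial steps. It uses exponentially large demands and constant costs.

Part 3 avoids these for rules that control the residual. Take $M=15BR$ for a constant $B\ge1$. By (11), $M/5>B\|\mathcal F(\mathbf h^0)\|_1$. The bound (13) then applies to every rule that keeps the residual, in any $\ell_p$ norm, at or below $B$ times its initial value. This includes the sufficient decrease test of Bagchi and Boyles, and non-monotone line searches that compare against earlier residuals.

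Dividing all demands and constant costs by $N$ and setting $\theta=N$ only rescales the iterates. Such rules therefore need $\Omega(\theta/\log\theta)$ iterations on networks with $2\theta+1$ OD pairs whose individual demands and cost coefficients are bounded independently of $\theta$.

## 6. Conclusion

We studied how far the Newton method for the logit mapping can be extended by choosing its step-sizes. If iterates must be feasible, it can be made globally convergent for all admissible costs exactly on tree-like path systems. Since two independent route choices already violate this condition, a general-purpose solver needs more than a line search along the Newton direction.

If negative flows are allowed and costs are affine, partial steps do converge globally. The worst-case length of their initial phase is linear in $\rho_0$ up to a logarithm, and the lower bound holds on networks where MSA converges at a fixed linear rate. These are worst-case results, and the constants in Theorem 3 were chosen to simplify the proof. They support the decision of Bagchi and Boyles to keep averaging steps in their algorithm.

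Three questions remain open. The first is whether the logarithmic gap between Theorems 2 and 3 can be closed. The second is whether part 4 of Theorem 3 holds on some network with polynomially bounded demands. The third is what happens when Newton steps are projected onto the feasible set or computed by a truncated Krylov method, since both modifications change the direction and fall outside our analysis.

## Appendix A. Worked example on a four-link network

This example shows that the trap of Section 4 can occur with affine costs and the usual starting point. One OD pair with demand $20$ passes through two stages in series. Each stage has two parallel links, one with cost $a$ and one with constant cost $20$. All four paths are available, and $\theta=1$. The two flow-dependent links cross.

Starting from the free-flow loading, symmetry keeps the same flow $z$ on both constant-cost links. The loading chooses the constant-cost link independently in each stage, with probability $p=1/(1+e^z)$. By (3), a full Newton step increases $z$ by

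$$
\zeta=\frac{20p-z}{1+20p(1-p)}.
$$

Let $i$ be the path that uses both constant-cost links. Equation (2) gives

$$
h_i+\delta_i=20p^2\big(1-2\zeta(1-p)\big).
$$

For $0\le z\le0.01$, we have $0.497\le p\le0.5$ and $1.6\le\zeta\le1.7$. Thus $\delta_i\le-2.9$ at every symmetric feasible flow in this range.

The free-flow loading has

$$
z^0=\frac{20}{1+e^{20}}<5\times10^{-8},\qquad h_i^0=\frac{20}{(1+e^{20})^2}<10^{-16}.
$$

The induction in Lemma 3 shows that every feasible damped Newton sequence has $\sum_ks_k<10^{-16}$, and hence $z^k<10^{-7}$ for all $k$. The equilibrium satisfies $\hat z=20/(1+e^{\hat z})$, which gives $\hat z>2$. Each constant-cost link should therefore carry more than a tenth of the demand, but no feasible choice of step-sizes ever gives it as much as $10^{-7}$ units of flow.
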